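# A Short Analysis of Mixed Membership Graph Clustering via Systematic Edge Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the guarantee of Ibrahim and Fu for BeQuec, an algorithm that learns mixed memberships from a chain of queried blocks between $L$ groups of $n$ nodes. We give a short proof built on one identity and two lemmas. The identity shows that stitching errors add up instead of multiplying. This proves the range space bound under the original hypotheses and reduces its dependence on $L$ from exponential to $L^{3/2}$.

The membership bound needs a qualification. It holds as printed if its implied constant may depend on the fixed anchor tolerance $\varepsilon$. With a constant independent of $\varepsilon$, we prove it for every interaction matrix once the degree within a block reaches $\varepsilon^{-2}\log^2 n$, and at logarithmic degree for matrices of bounded condition number. In the remaining range it is false in general. We give a counterexample, and a corrected bound that holds throughout.

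## 1. Introduction

Graph clustering often has to be carried out from a small fraction of the edges. Ibrahim and Fu [1] proposed querying a chain of blocks of the adjacency matrix. Their BeQuec algorithm computes a truncated singular value decomposition (SVD) at each link, stitches the resulting bases together, and extracts the memberships by the successive projection algorithm (SPA). Their main result [1, Theorem 2] bounds the errors of both the stitched basis and the memberships.

Two difficulties arise in its proof, which uses eighteen lemmas. First, the three factors in each stitching step are perturbed separately, so the inherited error is amplified at every link. Second, SPA needs every row of its input to be accurate, whereas the proof controls only the Frobenius norm.

**Contributions.** This work offers a shorter route that resolves both difficulties.

- **Stitching by Cancellation.** We write each computed basis as the true memberships plus noise, times an invertible matrix. These matrices cancel exactly in the stitching step, and no perturbation theory for pseudo-inverses or least squares is needed.
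- **Self-Contained Membership Analysis.** We prove the required row-wise bound and the robustness of SPA directly. No lemma of [1] is assumed. The external tools are Weyl's inequality and three standard facts stated in Appendix A.
- **Range of Validity.** We show that the printed membership bound omits a term, give conditions under which that term is harmless, and prove that it cannot be dropped in general.

**Notation.** We write $\|X\|$ for the spectral norm, $\|X\|_{\rm F}$ for the Frobenius norm and $\|X\|_{2\to\infty}$ for the largest Euclidean norm of a row. The condition number is $\kappa(X)$, the pseudo-inverse is $X^\dagger$, and $[X;Y]$ stacks $X$ on top of $Y$. The symbol $\lesssim$ hides a constant depending only on the density constant $c_0$ introduced below, and $c>0$ is a sufficiently small constant of the same kind.

## 2. Problem Statement

There are $N$ nodes and $K\ge2$ clusters. The columns $m_i$ of $M\in\mathbb R^{K\times N}$ lie in the probability simplex, and $B\in[0,1]^{K\times K}$ is symmetric of rank $K$. Put $P=M^\top BM$. Given $M$, the adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathsf{Bernoulli}(P_{ij})$, $i<j$, are independent. We call $M$ *$\varepsilon$-separable* if each unit vector $e_k$ is within distance $\varepsilon$ of a column of $M$.

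### 2.1 Edge Query and Algorithm

The nodes are split into $L\ge2$ groups $\mathcal S_1,\dots,\mathcal S_L$ of size $n=N/L\ge K$, numbered in the order of the chain. Let $M_r$ hold the memberships of $\mathcal S_r$, and put $X_r=M_r^\top$. For each $r<L$ there is a group index $r^*$ such that
$$\widehat C_r=[A_{r,r^*};A_{r+1,r^*}]$$
is observed. The index $r^*$ may equal $r$ or $r+1$. BeQuec, as analyzed in [1], has three steps.

1. Compute the top $K$ left singular vectors $W_r=[W_r^-;W_r^+]$ of each $\widehat C_r$.
2. With $T=\lfloor L/2\rfloor$, set $[\widehat U_T;\widehat U_{T+1}]=W_T$ and
$$\widehat U_{r+1}=W_r^+(W_r^-)^\dagger\widehat U_r\quad(r>T),\qquad \widehat U_r=W_r^-(W_r^+)^\dagger\widehat U_{r+1}\quad(r<T).$$
Let $\widehat U=[\widehat U_1;\dots;\widehat U_L]$.
3. Run SPA: $K$ times, pick the row of $\widehat U$ farthest from the span of the rows already picked. Collect the picked rows in $\widehat G$ and return $\widehat M=\widehat G^{-\top}\widehat U^\top$.

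The target $U$ is a basis of $\mathsf{range}(M^\top)$ with mutually orthogonal columns. As in the proof in [1], it is scaled so that its rows in $\mathcal S_T\cup\mathcal S_{T+1}$ form a matrix with orthonormal columns. Such a basis exists by simultaneous diagonalization. We write
$$\mathrm{err}(\widehat M)=\min_\Pi\|\widehat M-\Pi M\|_{\rm F},$$
where $\Pi$ ranges over permutation matrices.

### 2.2 The Guarantee

Define
$$\rho=\max_{i,j}P_{ij},\quad \gamma=\max_r\kappa(M_r),\quad g=K\gamma^2,\quad \tau=\frac{\sqrt{\rho/n}}{\sigma_{\min}(B)},\quad \zeta=g^{L/2}\kappa(B)\,\tau .$$
Suppose the $m_i$ are independent with law $\mathsf{Dir}(\nu)$. With $\nu_0=\sum_k\nu_k$, put
$$G(\varepsilon,\nu)=\frac{\Gamma(\nu_0)}{\prod_i\Gamma(\nu_i)}\min_k\frac{\varepsilon^{\nu_0-\nu_k}}{\prod_{i\ne k}\nu_i}.$$
The hypotheses of [1, Theorem 2] are
$$n\rho\ge c_0\log n,\qquad N\ge C_1\max\left(L^2,\ \frac{\log(NK/L^2)}{G(\varepsilon,\nu)^2},\ \frac{g^L\rho\,\kappa^2(B)}{\sigma_{\min}^2(B)}\right),\tag{1}$$
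together with $L=O(\rho N/d)$, where $d$ is the maximum degree, and $\varepsilon=O(1/(K\gamma^3))$ for a constant $\varepsilon>0$. Its conclusions, with probability $1-O(L^2/N)$, are
$$\|\widehat U-UO\|_{\rm F}=O(\zeta)\quad\text{for some orthogonal matrix }O,\tag{2}$$
$$\mathrm{err}(\widehat M)=O\big(K^2\sigma_{\max}(M)\gamma^3\max(\varepsilon,\zeta)\big).\tag{3}$$
The implied constants in [1] depend on $\nu$, through its Lemma 6, and we keep this convention.

### 2.3 Prior Work

The only proof of (2)–(3) that we know of is the one in [1], and its membership part has a gap. Lemma 7 there requires $\zeta$ to be below $1/\max_r\sigma_{\max}(M_r)\le\sqrt{K/n}$, which (1) does not imply. The last display in the proof of that lemma also bounds this singular value by $\gamma$.

Sequential alignment of overlapping blocks was studied by Bishop and Yu [2]. Zheng and Tang [3] showed, for a different estimator based on Procrustes alignment, that the length of the chain has only a mild effect. For fully observed graphs, Mao, Sarkar and Chakrabarti [4] combined row-wise eigenvector bounds with SPA. Our row-wise argument is the leave-one-out method of Abbe, Fan, Wang and Zhong [5].

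The robustness of SPA is due to Gillis and Vavasis [6]; see also [7, 8], which discuss its sensitivity to outliers. Our proof condenses the induction and convexity argument of [6] into one expansion of a squared norm. The $2^K$ bound in Lemma 2 is the classical growth bound for pivoted QR factorization (see [9]). The counterexample uses the standard second moment method for planted distributions.

## 3. Proposed Approach

### 3.1 Main Idea – A Single Stitch

Suppose that the current block and the two halves of the next SVD have the form
$$\widehat U_r=(X_r+D_r)R_rH,\qquad W_r^-=(X_r+D')H',\qquad W_r^+=(X_{r+1}+D_{r+1})H',$$
where $H'$ is invertible and $X_r+D'$ has full column rank. Then $(W_r^-)^\dagger=H'^{-1}(X_r+D')^\dagger$, so $H'$ cancels:
$$\widehat U_{r+1}=(X_{r+1}+D_{r+1})R_{r+1}H,\qquad R_{r+1}=\big[I+(X_r+D')^\dagger(D_r-D')\big]R_r.\tag{4}$$
The new block has the same form as the old one. Its additive noise $D_{r+1}$ comes from a single SVD. All earlier errors are carried by the $K\times K$ matrix $R_{r+1}$, which is a product of matrices close to the identity.

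### 3.2 Performance Analysis

We first treat fixed memberships, with explicit dependence on $K$ and $\gamma$. Put $\omega=g^{3/2}\tau$.

**Theorem 1 (Fixed Memberships).** *Suppose that every $M_r$ has rank $K$, that $n\rho\ge c_0\log n$, and that $L\omega\le c$. With probability $1-O(L^2/N)$, the following hold.*

*(a) For some orthogonal $O$, $\ \|\widehat U-UO\|_{\rm F}\lesssim L^{3/2}g^2\tau$.*

*(b) If $M$ is $\varepsilon$-separable and $\xi:=\varepsilon+(L+\sqrt{\log n})\,\omega\le c/(\sqrt K\gamma^3)$, then*
$$\mathrm{err}(\widehat M)\lesssim\sqrt K\gamma^2\sigma_{\max}(M)\,\xi .$$

*(c) In all cases, $\mathrm{err}(\widehat M)\le2^K\sqrt N$.*

The proof is in Appendices A–C. The main theorem follows from it in Appendix D.

**Theorem 2 (Binary Observation Case).** *Let the $m_i$ be independent with law $\mathsf{Dir}(\nu)$, let $\varepsilon>0$, and let $C_1=C_1(\nu,c_0)$ be sufficiently large. Outside an event of probability $O(L^2/N)$, condition (1) implies (2) and*
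$$\mathrm{err}(\widehat M)=O\Big(K^2\sigma_{\max}(M)\gamma^3\min\big\{1,\ \max(\varepsilon,\zeta,\tau\sqrt{\log n})\big\}\Big).\tag{5}$$
*The implied constants depend only on $\nu$ and $c_0$. In particular:*

*(i) Bound (3) holds with no further assumption if its constant may depend on $\varepsilon$.*

*(ii) Bound (3) holds with a constant depending only on $\nu$ and $c_0$ if*
$$n\rho\ge\varepsilon^{-2}\min\big(\kappa^2(B),\log n\big)\log n.\tag{6}$$

The conditions in [1] on the maximum degree and on the size of $\varepsilon$ are not needed. Reading (i) is weak, since it says only that the error is $O(\sigma_{\max}(M))$. Reading (ii) is the informative one. When $\kappa(B)$ is bounded, (6) is just a choice of the unspecified constant in the original hypothesis $n\rho=\Omega(\log n)$.

When $\kappa(B)$ is unbounded, some condition like (6) is necessary, and its exponent $2$ on $\log n$ cannot be lowered.

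**Proposition 1.** *Let $K=L=2$, $\nu=(1,1)$ and $1<s<2$. There are matrices $B=B_n$ with $n\rho\asymp\log^sn$ for which the following holds. For any fixed $c_0$, $C_1$ and sufficiently small fixed $\varepsilon$, with probability tending to one, the hypotheses of [1, Theorem 2] are satisfied and $\zeta=o(1)$, yet*
$$\mathrm{err}(\widehat M)\ge c_1\sigma_{\max}(M)$$
*for an absolute constant $c_1>0$.*

Thus (3) cannot hold under the original hypotheses alone with a constant independent of $\varepsilon$. The proof is in Appendix E and is not used elsewhere.

**Remark 1.** The upper bounds also cover the variant of step 3 with simplex-constrained least squares. That variant projects each column of $\widehat M$ onto the simplex in the norm $\|\widehat G^\top\cdot\|$. This multiplies the bound in Theorem 1(b) by at most $\kappa(\widehat G)\le3\gamma$, and makes (c) immediate.

## 4. Conclusion

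In this work, we analyzed BeQuec in the coordinates of the true memberships, where stitching becomes a product of near-identity matrices. This shortens the proof, removes the exponential dependence on the chain length, and exposes the row-wise term that the membership bound needs. A natural next question is whether pruning outlying rows before SPA, as in [4, 7], removes that term.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

**Fact 1** [10, Theorem 5.2]. Let $A'$ be the adjacency matrix of a graph on $n'$ nodes with independent edges of probability at most $q/n'$, where $q\ge c_0\log n'$. Then $\|A'-\mathbb EA'\|\lesssim\sqrt q$ with probability at least $1-1/n'$.

**Fact 2** (Bernstein's inequality [11, Theorem 1.6]). Let $z_j\in\mathbb R^K$ be independent and centered, with $\|z_j\|\le R$ and $\sum_j\mathbb E\|z_j\|^2\le s^2$. Then
$$\Pr\Big(\big\|\textstyle\sum_jz_j\big\|\ge t\Big)\le(K+1)\exp\big(-t^2/(2s^2+2Rt/3)\big).$$

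**Fact 3** (Davis–Kahan [12]). Let $Z,Z'$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of symmetric matrices $S,S'$. If $\lambda_K(S')-\lambda_{K+1}(S)\ge\delta>0$, then
$$\|ZZ^\top-Z'Z'^\top\|\le\|(S-S')Z'\|/\delta.$$

The rows of $X_r$ sum to one and have length at most one. Hence $\sqrt{n/K}\le\|X_r\|\le\|X_r\|_{\rm F}\le\sqrt n$, and likewise $\sigma_{\max}(M)\ge\sqrt{N/K}$. Put $\alpha=\sqrt{n/g}$. For $X=X_r$, and then by adding Gram matrices for $X=[X_r;X_{r+1}]$, we get
$$\sigma_{\min}(X)\ge\alpha,\qquad\|X\|\le\sqrt{2n},\qquad\kappa(X)\le\gamma.\tag{7}$$
If the columns of $Y$ lie in $\mathsf{range}(X)$, then $Y=X(X^\dagger Y)$, so
$$\|Y\|_{2\to\infty}\le\|Y\|/\alpha.\tag{8}$$

### A.2 Range Space Estimation

The following lemma is proved in Appendix B.

**Lemma 1.** *Under the hypotheses of Theorem 1, fix $r<L$ and let $X=[X_r;X_{r+1}]$. With probability $1-O(1/n)$,*
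$$W_r=(X+D)H,\qquad\|D\|\lesssim\omega\alpha,$$
*where $XH$ has orthonormal columns. If $\omega\sqrt{\log n}\le c$, then also $\|D\|_{2\to\infty}\lesssim\omega\sqrt{\log n}$.*

Apply the lemma to every $r<L$, at a total failure probability of $O(L/n)=O(L^2/N)$. Let $H$ be the matrix obtained for $r=T$. By (7), $\|H\|\le1/\alpha$ and $\kappa(H)\le\gamma$. By the normalization of $U$, we have $M^\top H=UO$ for an orthogonal $O$.

Start from $R_T=R_{T+1}=I$ and apply (4) upward, and its mirror image downward. At each step $\sigma_{\min}(X_r+D')\ge\alpha/2$, so the bracket in (4) is within $O(\omega)$ of $I$. Hence, for every $r$,
$$\widehat U_r=(X_r+D_r)R_rH,\qquad\|R_r-I\|\le(1+O(\omega))^L-1\lesssim L\omega.$$
Equivalently,
$$\widehat U=(M^\top+\Delta)H,\qquad\Delta_r=X_r(R_r-I)+D_rR_r.\tag{9}$$
Since $\|D_r\|_{\rm F}\lesssim\sqrt K\omega\alpha\le\omega\sqrt n$, we have $\|\Delta_r\|_{\rm F}\lesssim L\omega\sqrt n$. Therefore
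$$\|\widehat U-UO\|_{\rm F}\le\|\Delta\|_{\rm F}\|H\|\lesssim L\omega\sqrt N/\alpha=L^{3/2}g^2\tau,$$
which is (a).

### A.3 Membership Estimation

The next lemma is deterministic and is proved in Appendix C.

**Lemma 2.** *Let $\widehat U=(M^\top+\Delta)H$ with $H$ invertible and $\kappa(H)\le\gamma$. If $M$ is $\varepsilon$-separable and $\eta:=\varepsilon+\|\Delta\|_{2\to\infty}\le1/(260\sqrt K\gamma^3)$, then*
$$\mathrm{err}(\widehat M)\le132\sqrt K\gamma^2\sigma_{\max}(M)\,\eta.$$
*Moreover, for any $\widehat U$ of rank $K$, $\mathrm{err}(\widehat M)\le2^K\sqrt N$.*

Under the hypothesis of (b), Lemma 1 and (9) give $\|\Delta\|_{2\to\infty}\lesssim(L+\sqrt{\log n})\,\omega$. Thus $\eta\lesssim\xi$, and Lemma 2 yields (b). It also yields (c), because $\widehat U$ contains $W_T$ and so has rank $K$. ∎

## Appendix B. Proof of Lemma 1

**Spectral bound.** Write $\widehat C_r=C+E$ with $C=XBX_{r^*}^\top$. By (7), $\sigma_K(C)\ge\sigma:=\alpha^2\sigma_{\min}(B)$. Note that $\sqrt{n\rho}/\sigma=g\tau\le c$.

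Apply Fact 1 with $q=3n\rho$ to the graph on $\mathcal S_r\cup\mathcal S_{r+1}\cup\mathcal S_{r^*}$. The diagonal of $P$ adds at most $\rho$ to the norm. So, with probability at least $1-1/n$, we have $\|E\|\lesssim\sqrt{n\rho}$, and in particular $\|E\|\le\sigma/4$.

Let $W\Sigma V^\top$ be the top-$K$ SVD of $\widehat C_r$. Weyl's inequality gives $\sigma_{\min}(\Sigma)\ge3\sigma/4$. Hence
$$W=Y+F,\qquad Y=CV\Sigma^{-1},\qquad F=EV\Sigma^{-1},\qquad\|F\|\lesssim g\tau.\tag{10}$$
The columns of $Y$ lie in $\mathsf{range}(X)$, and its singular values are within $\|F\|\le1/3$ of one. Replacing these singular values by one gives a matrix $XH$ with orthonormal columns and $\|Y-XH\|\le\|F\|$.

Put $D=(Y-XH+F)H^{-1}$. Since $\|H^{-1}\|=\|X\|\le\sqrt{2n}$, we obtain, using (8) for the second bound,
$$\|D\|\lesssim g\tau\sqrt n=\omega\alpha,\qquad\|D\|_{2\to\infty}\lesssim\omega+\sqrt n\,\|F\|_{2\to\infty}.\tag{11}$$

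**Row bound.** Put $b=\sqrt{n\rho\log n}$, so that $b/\sigma=g\tau\sqrt{\log n}\le c$. Define
$$Q=\begin{bmatrix}0&C\\C^\top&0\end{bmatrix},\qquad\mathcal E=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix},\qquad Z=\frac1{\sqrt2}\begin{bmatrix}W\\V\end{bmatrix},\qquad\mu=\|Z\|_{2\to\infty}.$$
Then $Z$ holds the top $K$ eigenvectors of $Q+\mathcal E$, with eigenvalues $\Sigma$.

Fix a node $v$, and let $J$ be the coordinate projector onto the at most two indices that represent $v$. Put $\mathcal E_v=(I-J)\mathcal E(I-J)$. Let $Z_v$ hold the top $K$ eigenvectors of $Q+\mathcal E_v$, and put $\mu_v=\|Z_v\|_{2\to\infty}$. The matrix $Z_v$ is independent of the edges at $v$.

Each row of $J\mathcal E$ has independent centered entries, bounded by $1$ and of variance at most $\rho$, apart from at most one deterministic entry $-P_{vv}$. Apply Fact 2 with $R=\mu_v$, $s^2=2n\rho\mu_v^2$ and $t$ a large multiple of $b\mu_v$. As $b\lesssim n\rho$, the failure probability is at most $(K+1)n^{-4}$ per row. So, with probability $1-O(1/n)$, for all $v$,
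$$\|J\mathcal EZ_v\|\lesssim b\mu_v.$$

Now $\mathcal E-\mathcal E_v=J\mathcal E+(I-J)\mathcal EJ$, with $\|\mathcal E\|\lesssim b$ and $\|JZ_v\|\le\sqrt2\mu_v$. Since $\|\mathcal E_v\|\le\|\mathcal E\|\le\sigma/4$, Fact 3 applies with gap $\sigma/2$ and gives
$$\delta_v:=\|ZZ^\top-Z_vZ_v^\top\|\lesssim b\mu_v/\sigma.$$
Thus $\mu_v\le\mu+\delta_v\le\mu+\mu_v/2$, that is, $\mu_v\le2\mu$. It follows that
$$\|J\mathcal EZ\|\le\|J\mathcal EZ_v\|+\|\mathcal E\|\delta_v\lesssim b\mu\quad\text{for every }v.$$

In the identity $Z=QZ\Sigma^{-1}+\mathcal EZ\Sigma^{-1}$, the last term therefore has rows of length $O(b\mu/\sigma)\le\mu/2$. The first term has norm at most $2$, and its two blocks have columns in $\mathsf{range}(X)$ and $\mathsf{range}(X_{r^*})$. By (8), $\mu\le2/\alpha+\mu/2$, so $\mu\le4/\alpha$.

Finally, $F/\sqrt2$ is the upper block of $\mathcal EZ\Sigma^{-1}$. Hence
$$\sqrt n\,\|F\|_{2\to\infty}\lesssim\frac{\sqrt n\,b}{\sigma\alpha}=\omega\sqrt{\log n},$$
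and (11) completes the proof. ∎

## Appendix C. Proof of Lemma 2

Rescale so that $\sigma_{\min}(H)=1$ and $\|H\|\le\gamma$. The rows of $\widehat U$, written as columns, are $H^\top x_i$ with $x_i=m_i+\Delta(i,:)^\top$. Put $\beta=65\gamma^2\eta$, so that $\sqrt K\gamma\beta\le1/4$.

We show by induction that, after relabeling the clusters, the first $t$ picks $x^{(1)},\dots,x^{(t)}$ satisfy $\|x^{(k)}-e_k\|\le\beta$. This implies that
$$\Phi_t=[x^{(1)},\dots,x^{(t)},e_{t+1},\dots,e_K]\quad\text{satisfies}\quad\|\Phi_t-I\|_{\rm F}\le\sqrt K\beta\le1/4.$$

Assume the claim for some $t<K$. Let $\mathcal P$ project onto the orthogonal complement of the picked rows. Put $p_k=\mathcal PH^\top e_k$ and $\lambda=\max_k\|p_k\|\le\gamma$.

- For $k\le t$, we have $\|p_k\|=\|\mathcal PH^\top(e_k-x^{(k)})\|\le\gamma\beta\le1/4$.
- For $a$ supported on indices $k>t$, we have $\sum_ka_kp_k=H^\top\Phi_ta'$ for some $a'$ that agrees with $a$ on those indices. So $\|\sum_ka_kp_k\|\ge\|a\|/2$.

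In particular $\lambda\ge1/2$, and
$$\lambda^2-\langle p_k,p_l\rangle\ge1/8\qquad\text{unless }k=l>t.\tag{12}$$
Indeed, the left side is at least $\lambda^2-\lambda/4$ if $k\le t$ or $l\le t$. It is at least $\|p_k-p_l\|^2/2\ge1/4$ for distinct $k,l>t$. In the excluded case it is nonnegative.

Let $z$ be the true membership vector of the next pick. Separability supplies a row whose projection has length at least $\lambda-\gamma\eta$. The greedy rule then gives $\|\sum_kz_kp_k\|\ge\lambda-2\gamma\eta$. Expanding the square and using (12),
$$4\gamma^2\eta\ \ge\ \lambda^2-\Big\|\sum_kz_kp_k\Big\|^2=\sum_{k,l}z_kz_l\big(\lambda^2-\langle p_k,p_l\rangle\big)\ \ge\ \frac18\Big(1-\sum_{k>t}z_k^2\Big)\ \ge\ \frac18\Big(1-\max_{k>t}z_k\Big).$$
Hence $\|z-e_k\|\le2(1-z_k)\le64\gamma^2\eta$ for some $k>t$. The pick is within $\beta$ of this $e_k$, which completes the induction.

At the end, $\widehat G^\top=H^\top\Phi_K$, so
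$$\widehat M-M=\Phi_K^{-1}\big[(I-\Phi_K)M+\Delta^\top\big].$$
The Frobenius norm of this matrix is at most $2(\sqrt K\beta\,\sigma_{\max}(M)+\sqrt N\eta)$. Since $\sqrt N\le\sqrt K\sigma_{\max}(M)$, the first claim follows.

For the second claim, let $y_1,\dots,y_K$ be the picked rows and $q_1,\dots,q_K$ their Gram–Schmidt orthonormalization. The greedy rule gives $|\langle y,q_t\rangle|\le\langle y_t,q_t\rangle$ for every row $y$. Write $y=\sum_sa_sy_s$, so that $a$ is the corresponding column of $\widehat M$. Pairing with $q_t$ gives $|a_t|\le1+\sum_{s>t}|a_s|$, and hence $1+\|a\|_1\le2^K$. Every column of $\widehat M-M$ thus has length at most $2^K$. ∎

## Appendix D. Proof of Theorem 2

Constants in this section may depend on $\nu$, and hence on $K$.

**Conditioning.** The matrix $\mathbb E[m_1m_1^\top]$ is positive definite. Let $\lambda_\nu$ be its least eigenvalue. By independence,
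$$\mathbb E\big\|M_rM_r^\top/n-\mathbb E[m_1m_1^\top]\big\|_{\rm F}^2\le1/n.$$
By Markov's inequality, $\sigma_{\min}^2(M_r)\ge\lambda_\nu n/2$ for all $r$, except with probability $4L/(\lambda_\nu^2n)$. On this event $2\le g\le2K/\lambda_\nu$.

**Separability.** We may assume $\varepsilon\le1$, since otherwise Theorem 1(c) already gives (5). Consider the points $z$ of the simplex with $z_i\le\varepsilon/(2K)$ for all $i\ne k$. They satisfy $\|z-e_k\|\le\varepsilon$ and $z_k^{\nu_k-1}\ge2^{-\nu_k}$. Integrating the Dirichlet density over this box shows that it has probability at least $q:=(2K)^{-\nu_0}G(\varepsilon,\nu)$. By (1), $M$ fails to be $\varepsilon$-separable with probability at most
$$Ke^{-Nq}\le Ke^{-Nq^2}\le L^2/N.$$

**Putting together.** Condition on an $M$ with these two properties that satisfies (1). Then $\tau^2\le L/(C_1g^L)$, so
$$L\omega\le g^{3/2}L^{3/2}2^{-L/2}/\sqrt{C_1}\le c,$$
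and Theorem 1 applies. Since $g=O(1)$ and $L^{3/2}=O(2^{L/2})$, part (a) gives (2). For the same reason, $\xi=O(\max(\varepsilon,\zeta,\tau\sqrt{\log n}))$.

Part (c) always gives $\mathrm{err}(\widehat M)=O(\sigma_{\max}(M))$. If $\xi\le c/(\sqrt K\gamma^3)$, part (b) gives $\mathrm{err}(\widehat M)=O(\sigma_{\max}(M)\xi)$. Otherwise $\xi$ is bounded below by a positive constant, and the same bound follows from (c). This proves (5), and (i) is immediate.

For (ii), note that $\rho\le\|B\|$, so $\tau\le\kappa(B)/\sqrt{n\rho}$. Also $\kappa(B)\tau\le\zeta$. Therefore
$$\tau^2\log n\le\min\left(\frac{\kappa^2(B)\log n}{n\rho},\ \frac{\zeta\log n}{\sqrt{n\rho}}\right).$$
Under (6), the right side is at most $\max(\varepsilon^2,\varepsilon\zeta)$. So $\tau\sqrt{\log n}\le\max(\varepsilon,\zeta)$, and (5) implies (3). ∎

## Appendix E. Proof of Proposition 1

**The model.** Write $m_i=\frac12(1+x_i,1-x_i)^\top$ with $x_i$ uniform on $[-1,1]$. Choose $u$ with $(s-1)/2<u<s/4$, and set
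$$np=\log^sn,\qquad\beta=\log^{-u}n,\qquad B=p\begin{bmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{bmatrix}.$$
Then $P_{ij}=p(1+\beta x_ix_j)$, $\sigma_{\min}(B)=2p\beta$ and $\kappa(B)=1/\beta$. Moreover $np\beta^2=o(\log n)$ and $np\beta^4\to\infty$.

By the law of large numbers, the singular values of $M_1$ and $M_2$ are of order $\sqrt n$ with probability tending to one. Condition on such an $M$. Then $\gamma=O(1)$ and $\zeta\asymp(np\beta^4)^{-1/2}\to0$, so (1) holds for large $n$. Chernoff's bound gives $d\le2\rho N$ with probability tending to one, so the degree condition holds as well.

Query $\widehat C=[A_{1,1};A_{2,1}]$. Since $L=2$, we have $\widehat U=W$, in the notation of Appendix B.

**Planting an outlier.** Fix $t\ge1$ and put $m_*=\frac12(1+t,1-t)^\top$. Choose $i\in\mathcal S_2$ uniformly. Redraw row $i$ of $\widehat C$ as a vector $a$ of independent Bernoulli variables with mean $\bar a=X_1Bm_*$, that is, $\bar a_j=p(1+\beta tx_j)$.

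The likelihood ratio of the new law of $\widehat C$ to the old one is an average of $n$ independent variables. Each has mean one and second moment
$$\prod_{j\in\mathcal S_1}\left(1+\frac{(\bar a_j-P_{ij})^2}{P_{ij}(1-P_{ij})}\right)\le e^{O(t^2np\beta^2)}=n^{o(1)}.$$
The average has variance $o(1)$, so the total variation distance between the two laws tends to zero.

We now work under the new law, keeping $C$ as before. With probability tending to one, we still have $\|\widehat C-C\|\lesssim\sqrt{np}=o(np\beta)$, while $\sigma_2(C)\gtrsim np\beta$. Row $i$ of $\widehat U$ equals
$$a^\top V\Sigma^{-1}=m_*^\top H_0+(a-\bar a)^\top V\Sigma^{-1},\qquad H_0=BX_1^\top V\Sigma^{-1}.\tag{13}$$
By (10), $M^\top H_0=Y$ has singular values $1+o(1)$. So $\sigma_{\min}(H_0)\gtrsim n^{-1/2}$, and the first term in (13) has length $\gtrsim t/\sqrt n$.

For the second term, let $V'$ hold the top two right singular vectors of $\widehat C$ with row $i$ set to zero. Given $i$, the matrix $V'$ is independent of $a$. Second moments give, with $O_P$ denoting boundedness in probability,
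$$\|(a-\bar a)^\top V'\|=O_P(\sqrt p),\qquad\|a^\top V'\|=O_P(p\sqrt n),\qquad\|a\|+\|a-\bar a\|=O_P(\sqrt{np}).$$
The Gram matrices with and without row $i$ differ by $aa^\top$. By Weyl's inequality, their gap in Fact 3 is $\gtrsim(np\beta)^2$. Hence
$$\|(a-\bar a)^\top V\|\le\|(a-\bar a)^\top V'\|+O_P\!\left(\frac{\|a-\bar a\|\,\|a\|\,\|a^\top V'\|}{(np\beta)^2}\right)=O_P\!\left(\sqrt p+\frac{p\sqrt n}{np\beta^2}\right).$$
This is $o_P(p\beta\sqrt n)$ because $np\beta^3\to\infty$. So the second term in (13) is $o_P(n^{-1/2})$.

**Effect on SPA.** With probability tending to one, $\widehat U$ therefore has a row of length at least $c't/\sqrt n$, where $c'>0$ is absolute. This event depends only on $\widehat C$, so the same holds under the original law.

SPA picks the longest row first, so $\|\widehat G\|\ge c't/\sqrt n$. Since $\widehat U$ has orthonormal columns, $\sigma_2(\widehat M)=1/\|\widehat G\|$. By Weyl's inequality,
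$$\mathrm{err}(\widehat M)\ge\sigma_2(M)-\frac{\sqrt n}{c't}.$$
Both singular values of $M$ are of order $\sqrt n$, so taking $t$ to be a large absolute constant completes the proof. ∎
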